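# Finite Test Domains for State Machines using Domains without Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg, Jonsson and Raffelt infer a state machine with data variables by observing it on a finite set of data values. This is possible because, when values are only tested for equality, one finite set distinguishes all machines with a given number of variables, however many locations they have. We ask which other tests on data have this property, and answer the question for all ω-categorical data domains. Finite test domains exist if and only if the domain lacks Shelah's strict order property, that is, no definable partial order on tuples has arbitrarily long chains. The result covers domains where it is impossible to rename values one input at a time, as earlier proofs do. We use it to extend two-phase inference to every effective domain of this kind. For the random graph and a fixed number of input parameters, we show that the smallest test domain for $m$ variables has size $2^m$, up to a factor $O(m^2)$.

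## 1 Introduction

Classical methods for black-box testing and regular inference [1] need a finite input alphabet. The components to which they are applied exchange addresses, keys and identifiers from practically infinite sets. A common remedy is to select a few data values, treat the component as a finite-state machine over them, and generalize afterwards. One would like to know when nothing is lost in this way.

Berg, Jonsson and Raffelt [2] showed that nothing is lost for Symbolic Mealy machines that test data only for equality. If two such machines have at most $m$ variables and $n$ parameters per input, and they agree on a set of more than $m+\max(n,m)$ values, then they agree everywhere. We call such a set a *test domain*. It does not depend on the number of locations, which is unknown to the learner. Inference can therefore proceed in two phases: learn a finite machine over the test domain, and fold it into symbolic form.

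A component may also test whether two connections belong to the same node, whether one bit string is the exclusive or of two others, or whether two hosts are linked. *For which kinds of data do finite test domains exist?* Order is an evident obstacle. With one variable and enough locations, a machine can wait for an increasing sequence that is too long to fit in any given finite set.

In this paper we prove that, among ω-categorical domains, order is the only obstacle. Finite test domains exist exactly when the domain lacks the *strict order property* of Shelah [3]. The proof yields a finite model property that characterizes this dividing line of model theory. We also give a folding procedure that needs no symmetry of the finite machine, and nearly matching bounds on the size of test domains for the random graph.

*Organization.* Sections 2 and 3 define data domains and machines. Section 4 constructs test domains, and Section 5 describes folding and inference. The main theorems are stated and proved in Section 6. Section 7 concludes.

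*Related Work.* Reductions to finitely many values are known for data-independent programs [4] and for machines with equality tests [2, 5, 6]. Huang and Peleska [7] use finite sets of representative inputs to test and learn symbolic machines with finitely many states. Automata over general domains are developed in [8]. The inference algorithms of [9, 10] handle richer tests than equality, but do not confine their queries to a finite set fixed in advance.

Two tools from finite model theory give test domains in special cases: extension axioms [11], and extension of partial automorphisms [12] as used for guarded logic [13]. Like the proof in [2], both rename values one input at a time. Lemma 1 shows that no such argument can prove our theorem. The necessity of our condition is the easy direction. It adapts the known argument that pseudofinite ω-categorical theories lack the strict order property (see [14]).

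For sufficiency we use Simon's factorization forests [15, 16]. Routing a path through a loop at an idempotent is familiar from distance automata [17], where the loop exists because there are finitely many states. Here the state space is infinite, and the loop comes from the absence of order. Our folding game follows the idea of register-bounded synthesis [18].

## 2 Data Domains

Let $\mathcal D$ be a countably infinite set equipped with some relations. For tuples $x,y\in\mathcal D^k$, write $x\sim y$ if an automorphism of $\mathcal D$ maps $x$ to $y$. The classes of $\sim$ are called *orbits*, and a union of orbits is called *invariant*.

**Definition 1 (Data domain).** The structure $\mathcal D$ is a *data domain* if $\mathcal D^k$ has finitely many orbits for every $k$. It is *effective* if its elements can be enumerated, $\sim$ is decidable, and representatives of the orbits of $\mathcal D^k$ can be computed from $k$. □

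By the Ryll-Nardzewski theorem, the data domains are the ω-categorical structures, and the invariant relations are those definable in first-order logic without parameters.

**Definition 2 (Strict order property).** A data domain has the *strict order property* if, for some $k$, an invariant strict partial order on $\mathcal D^k$ has arbitrarily long finite chains. □

The dense linear order and the atomless Boolean algebra have this property. Stable and simple structures lack it. These include the pure set, a fixed number of generic nested equivalence relations, the countably infinite vector space over a finite field, the random graph and the random tournament. The generic triangle-free graph also lacks it [19].

We will use one further example, *Hrushovski's graph*. It is an ω-categorical graph in which every vertex has infinite degree, while every finite set $V$ of vertices spans at most $2|V|$ edges (see [20]). It lacks the strict order property [21].

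## 3 Symbolic Mealy Machines

We use the machines of [2], with arbitrary invariant guards. Let $I$ and $O$ be finite sets of input and output actions, each with an arity. A *symbol* $\alpha(\bar d)$ consists of an action and a tuple of data values of that arity. For a tuple $t$ and a list $\bar y$ of positions in it, $t[\bar y]$ denotes the list of the corresponding entries.

**Definition 3 (Symbolic Mealy machine).** A *Symbolic Mealy machine* $\mathcal{SM}$ has a finite set of locations, each with an arity, and an initial location of arity $0$. For each location $l$ of arity $j$ and each input action $\alpha$ of arity $i$, it has finitely many transitions
$$l\xrightarrow{\ \alpha;\,g\ /\ \bar y;\,\beta(\bar z)\ }l' .$$
Their *guards* $g$ are invariant sets that partition $\mathcal D^{j+i}$. The lists $\bar y$ and $\bar z$ consist of positions in $\{1,\dots,j+i\}$, and their lengths are the arities of $l'$ and of $\beta\in O$, respectively. □

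A *state* is a pair $\langle l,\bar v\rangle$ with $\bar v\in\mathcal D^j$. On input $\alpha(\bar d)$, the machine takes the transition whose guard contains $t=\bar v\bar d$. It outputs $\beta(t[\bar z])$ and moves to $\langle l',t[\bar y]\rangle$.

For $\mathcal E\subseteq\mathcal D$, restricting all values to $\mathcal E$ gives an ordinary Mealy machine $\mathcal{SM}_{\mathcal E}$, which is finite if $\mathcal E$ is. Two machines are *equivalent* if they produce the same output on every input string. An *$(m,n)$-machine* has locations of arity at most $m$ and input actions of arity at most $n$. Throughout, $n\ge1$.

**Definition 4 (Test domain).** A set $\mathcal E\subseteq\mathcal D$ is an *$(m,n)$-test domain* if any two $(m,n)$-machines $\mathcal{SM}$ and $\mathcal{SM}'$ with the same actions are equivalent whenever $\mathcal{SM}_{\mathcal E}$ and $\mathcal{SM}'_{\mathcal E}$ are. □

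*Example.* Let $\mathcal D$ carry a binary relation $\to$. A machine with one variable can read $d_1,\dots,d_\ell$ and raise an alarm exactly if $d_1\to d_2\to\dots\to d_\ell$. In the dense order, $\ell$ values are needed to observe the alarm. In the random tournament, a directed triangle suffices for every $\ell$. A test domain must do the same for all sequences of guards and assignments at once.

## 4 Construction of Test Domains

In this section we construct sets with the following property, which does not mention machines.

**Definition 5 (Universal set).** A set $\mathcal E\subseteq\mathcal D$ is *$k$-universal* if for all $L\geq 1$ and $x_0,\dots,x_L\in\mathcal D^k$ there are $y_0,\dots,y_L\in\mathcal E^k$ such that
$$(y_{i-1},y_i)\sim(x_{i-1},x_i)\qquad\text{for }1\le i\le L. \qquad\square$$

For equality, one can choose $y_i$ knowing only $x_0,\dots,x_i$, by reusing values that are no longer stored. Suppose that some procedure of this kind works for $\mathcal D$, and let $Y$ be the finite set of all tuples that it ever chooses. Then $Y$ is *closed*: for all $y\in Y$ and $x\in\mathcal D^k$, some $y'\in Y$ satisfies $(y,y')\sim(y,x)$. In general this is too much to ask.

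**Lemma 1.** *In Hrushovski's graph, no finite nonempty $Y\subseteq\mathcal D^5$ is closed.*

*Proof.* Suppose that $Y$ is closed, and let $V$ be the set of vertices that occur in it. Let $v$ occur in $y\in Y$, and let $x$ consist of five distinct neighbors of $v$. The corresponding $y'\in Y$ also consists of five distinct neighbors of $v$. So every vertex of $V$ has five neighbors in $V$, and $V$ spans at least $5|V|/2>2|V|$ edges, a contradiction. □

Our construction therefore renames a whole sequence at once. It has three steps.

**Step One.** We first find loops. Write $st$ for the composition of binary relations $s$ and $t$, taken from left to right. A relation $e$ is *idempotent* if $ee=e$. We say that it *has loops* if, whenever $x\mathrel e y$, there is a $z$ with
$$x\mathrel e z,\qquad z\mathrel e z,\qquad z\mathrel e y .$$
The order $<$ on the rationals is an idempotent that does not have loops.

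**Lemma 2.** *If $\mathcal D$ lacks the strict order property, then every invariant idempotent relation $e$ on $\mathcal D^k$ has loops.*

*Proof.* Let $u\prec v$ mean that $u\mathrel e v$ holds and $v\mathrel e u$ does not. Since $e$ is transitive, $\prec$ is an invariant strict partial order. Choose $c\geq2$ such that it has no chain with $c$ elements.

Suppose that $x\mathrel e y$. Since $e=e^{c+1}$, there are tuples $z_1,\dots,z_c$ with
$$x\mathrel e z_1\mathrel e z_2\mathrel e\cdots\mathrel e z_c\mathrel e y .$$
For some $i$ we have $z_i\not\prec z_{i+1}$, and hence $z_{i+1}\mathrel e z_i$. By transitivity, $z=z_i$ is as required. □

**Step Two.** Next we confine walks to a finite set. Let $\Delta$ be a finite set of binary relations on a set $X$. A word $r_1\cdots r_L\in\Delta^+$ *labels* the walk $x_0,\dots,x_L$ if $x_{i-1}\mathrel{r_i}x_i$ for all $i$. Let $\mu(w)$ be the composition of the letters of $w$. Then $w$ labels some walk from $x$ to $y$ exactly if $(x,y)\in\mu(w)$.

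We use Simon's theorem [15], with the bound from [16].

**Factorization Forest Theorem.** *Let $\mu:\Delta^+\to S$ be a morphism to a finite semigroup. Put $W_0=\Delta$. Let $W_{h+1}$ consist of*

- *the words of $W_h$,*
- *the products of two words of $W_h$, and*
- *the products $w_1\cdots w_j$ of $j\geq3$ words of $W_h$ such that $\mu(w_1)=\dots=\mu(w_j)$ is idempotent.*

*Then $W_{3|S|}=\Delta^+$.*

**Lemma 3.** *Suppose that $\Delta$ generates a finite semigroup $S$ under composition, and that all idempotents of $S$ have loops. Then for all $x,y\in X$ there is a set $Y(x,y)\subseteq X$ of size at most $2(7|S|^2)^{3|S|}$ with the following property. Every word that labels a walk from $x$ to $y$ also labels a walk from $x$ to $y$ inside $Y(x,y)$.*

*Proof.* For each pair $(x,y)$, form a set $Z(x,y)$ by choosing

- for all $s,t\in S$ with $(x,y)\in st$, one $z$ with $x\mathrel s z\mathrel t y$, and
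- for each idempotent $e\in S$ with $(x,y)\in e$, one $z$ with $x\mathrel e z\mathrel e z\mathrel e y$.

Thus $|Z(x,y)|\le2|S|^2$. Define $Y_0(x,y)=\{x,y\}$ and
$$Y_{h+1}(x,y)=Y_h(x,y)\ \cup\bigcup_{z\in Z(x,y)}\big(Y_h(x,z)\cup Y_h(z,z)\cup Y_h(z,y)\big).$$
By induction, $|Y_h(x,y)|\le2(7|S|^2)^h$.

We claim that, for all $x,y$, every $w\in W_h$ with $(x,y)\in\mu(w)$ labels a walk from $x$ to $y$ inside $Y_h(x,y)$. This is clear for $h=0$. Assume it for $h$, and let $w\in W_{h+1}$ satisfy $(x,y)\in\mu(w)$. If $w\in W_h$, there is nothing to prove. Two cases remain.

Suppose that $w=w_1w_2$ with $w_1,w_2\in W_h$. Take the point $z\in Z(x,y)$ chosen for $\mu(w_1)$ and $\mu(w_2)$. By induction, $w_1$ labels a walk from $x$ to $z$ in $Y_h(x,z)$, and $w_2$ labels a walk from $z$ to $y$ in $Y_h(z,y)$. Concatenate them.

Suppose that $w=w_1\cdots w_j$, where all $w_i\in W_h$ have the same idempotent image $e$. Then $\mu(w)=e$. Take the point $z\in Z(x,y)$ chosen for $e$. By induction, $w_1$ labels a walk from $x$ to $z$ in $Y_h(x,z)$. Each of $w_2,\dots,w_{j-1}$ labels a walk from $z$ to $z$ in $Y_h(z,z)$. Finally, $w_j$ labels a walk from $z$ to $y$ in $Y_h(z,y)$. Their concatenation lies in $Y_{h+1}(x,y)$, however large $j$ is.

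This proves the claim, and we take $Y(x,y)=Y_{3|S|}(x,y)$. □

**Lemma 4.** *Let $\mathcal D$ lack the strict order property, and let $r$ be the number of orbits of $\mathcal D^{2k}$. There is a $k$-universal set of size at most $2kr\,(7\cdot4^r)^{3\cdot2^r}$. If $\mathcal D$ is effective, such a set can be computed from $k$.*

*Proof.* Let $X=\mathcal D^k$, and let $\Delta$ consist of the $r$ orbits of $X\times X$. Compositions of invariant relations are invariant, so $|S|\le2^r$. By Lemma 2, we may apply Lemma 3. Choose a representative $(x,y)$ of each orbit, and let $\mathcal E$ consist of all values that occur in the resulting $r$ sets $Y(x,y)$. The size bound follows.

Given $x_0,\dots,x_L$, let $w$ be the word whose $i$th letter is the orbit of $(x_{i-1},x_i)$. Some automorphism maps $(x_0,x_L)$ to a representative $(x,y)$. It maps the whole sequence to a walk from $x$ to $y$ labeled by $w$. Hence $w$ labels a walk in $Y(x,y)\subseteq\mathcal E^k$, as Definition 5 requires.

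If $\mathcal D$ is effective, the composition of orbits can be read off from representatives of the orbits of $\mathcal D^{3k}$. So $S$ is computable. The finitely many points $z$ needed in Lemma 3 exist, and can be found by enumeration. □

**Step Three.** It remains to pass from sequences of tuples to runs.

**Lemma 5.** *Let $\mathcal E$ be $(2m+n)$-universal. If two $(m,n)$-machines differ on an input string, then they differ on an input string over $\mathcal E$ with the same sequence of actions. In particular, $\mathcal E$ is an $(m,n)$-test domain.*

*Proof.* Suppose that they differ on $a_1\cdots a_L$. For $0\le i\le L$, form a tuple $x_i$ with three blocks, of lengths $m$, $m$ and $n$. The first two hold the variables of the two machines after $a_1\cdots a_i$. The third holds the parameters of $a_{i+1}$, if $i<L$. Fill unused positions arbitrarily.

Take $y_0,\dots,y_L$ as in Definition 5. Let $b_{i+1}$ have the action of $a_{i+1}$, with parameters read from the third block of $y_i$.

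We claim that after $b_1\cdots b_i$ both machines are in the same locations as after $a_1\cdots a_i$, with their variables given by $y_i$. This holds for $i=0$. If it holds for $i<L$, then the same transitions are taken next, because $y_i\sim x_i$ and guards are invariant. Their assignments are expressed by equalities between entries of $x_i$ and entries of $x_{i+1}$. The same equalities hold between $y_i$ and $y_{i+1}$, which proves the claim for $i+1$.

At some step, the original outputs differ either in their actions or in a parameter. In the first case, the same actions are output on the new string. In the second case, two particular entries of some $x_i$ are distinct, and so are the corresponding entries of $y_i$. □

## 5 Folding Mealy Machines into Symbolic Mealy Machines

The transformation in [2] uses the permutations of $\mathcal E$ to discover which values must be stored. Our test domains need not have any symmetries, so we use a game instead.

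Let $\mathcal D$ be effective and $\mathcal E$ finite. Let $\mathcal M$ be a finite Mealy machine over $\mathcal E$, with states $Q$, initial state $q_0$, transition function $\delta$ and output function $\lambda$. Fix a bound $m$.

A *position* is a pair $(o,P)$, where $o$ is an orbit of $\mathcal D^j$ for some $j\le m$, and $P\subseteq Q\times(o\cap\mathcal E^j)$. In the initial position, $j=0$ and $P$ contains only $q_0$ paired with the empty tuple. A round is played as follows.

- The *Environment* chooses an input action $\alpha$, say of arity $i$, and an orbit $g\subseteq\mathcal D^{j+i}$ whose projection to the first $j$ entries is $o$. Let $T$ be the set of triples $(q,\bar v,\bar d)$ with $(q,\bar v)\in P$, $\bar d\in\mathcal E^i$ and $\bar v\bar d\in g$.
- The *Folder* chooses an output term $\beta(\bar z)$ and a list $\bar y$ of at most $m$ positions. She must satisfy $\lambda(q,\alpha(\bar d))=\beta((\bar v\bar d)[\bar z])$ for all triples in $T$, and loses if she cannot.
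- The next position consists of the orbit $\{t[\bar y]:t\in g\}$ and the set
$$\{\,(\delta(q,\alpha(\bar d)),\,(\bar v\bar d)[\bar y]) : (q,\bar v,\bar d)\in T\,\}.$$

This is a finite safety game. Either the Folder has a computable positional strategy that never loses, or the Environment can make her lose within $b$ rounds, where $b$ is the number of positions.

**Lemma 6.** *If the Folder wins, one can compute an $(m,n)$-machine $\mathcal H$ such that $\mathcal H_{\mathcal E}$ is equivalent to $\mathcal M$. Otherwise, every $(m,n)$-machine differs from $\mathcal M$ on some input string over $\mathcal E$ of length at most $b$.*

*Proof.* Suppose that the Folder wins. Let the locations of $\mathcal H$ be her winning positions. For each choice $\alpha,g$ of the Environment, add the transition with guard $g$ that her strategy prescribes. Whenever $\mathcal H$ reaches $(o,P)$, its variables lie in $o$, so transitions for the remaining tuples can be chosen arbitrarily.

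By induction on the length of a string $u$ over $\mathcal E$, if $u$ leads $\mathcal H$ to $\langle(o,P),\bar v\rangle$, then $(\delta(q_0,u),\bar v)\in P$. The rule for the Folder's moves now shows that the outputs of $\mathcal H_{\mathcal E}$ and $\mathcal M$ agree.

Conversely, let an $(m,n)$-machine $\mathcal H$ agree with $\mathcal M$ on all strings over $\mathcal E$ of length at most $b$. The Folder keeps track of a location $l$ of $\mathcal H$. Each orbit chosen by the Environment is contained in the guard of exactly one transition from $l$ for the chosen action. She copies the output and assignment of that transition, and moves to its target.

After $i$ rounds, every $(q,\bar v)\in P$ arises from a string over $\mathcal E$ of length $i$ that leads $\mathcal M$ to $q$ and $\mathcal H$ to $\langle l,\bar v\rangle$. Her moves are therefore legal for $b$ rounds. So the Environment cannot force a win within $b$ rounds, and the Folder wins. □

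We can now describe inference, for an effective domain without the strict order property. As in [2], the *Learner* knows the actions and asks membership and equivalence queries about an unknown machine $\mathcal{SM}$.

She works in stages $j=0,1,2,\dots$. In stage $j$ she computes a $(2j+n)$-universal set $\mathcal E_j$ by Lemma 4, and runs Angluin's algorithm for Mealy machines [1, 22] on $\mathcal{SM}_{\mathcal E_j}$. She treats each of its hypotheses $\mathcal M$ as follows.

1. Solve the folding game with bound $j$. If the Folder loses, let $d$ be the number of positions. If the Folder wins, submit the machine $\mathcal H$ of Lemma 6 in an equivalence query. Stop if it is correct, and otherwise let $d$ be the length of the counterexample.
2. Compare $\mathcal M$ with $\mathcal{SM}$ on all strings over $\mathcal E_j$ of length at most $d$. If they differ on one of them, return it to Angluin's algorithm. Otherwise begin stage $j+1$.

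## 6 Correctness and Complexity

Our main result identifies the domains to which Theorem 2 of [2] extends.

**Theorem 1.** *For every data domain $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ lacks the strict order property.*
2. *For every $k$, there is a finite $k$-universal set.*
3. *For all $m$ and $n$, there is a finite $(m,n)$-test domain.*
4. *For every $m$, there is a finite $(m,1)$-test domain.*

*Proof.* Lemma 4 gives $1\Rightarrow2$, Lemma 5 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

For $4\Rightarrow1$, let $\prec$ be an invariant strict partial order on $\mathcal D^k$ with arbitrarily long chains. For each $\ell$, consider a machine with one unary action that reads $\ell$ blocks of $k$ values. It stores the previous block and the current one, and checks that each block is above its predecessor. It outputs $1$ at the end of block $\ell$ if all checks succeed, and outputs $0$ in every other case.

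This is a $(2k,1)$-machine, and it is not equivalent to the machine that always outputs $0$. An input that separates them contains $\ell$ distinct $k$-tuples. Hence every $(2k,1)$-test domain $\mathcal E$ satisfies $|\mathcal E|^k\ge\ell$ for all $\ell$, and is infinite. □

**Theorem 2.** *Let $\mathcal D$ be effective and lack the strict order property. Let $m$ be least such that $\mathcal{SM}$ is equivalent to an $(m,n)$-machine, and let one such machine have $\ell$ locations. The Learner of Section 5 stops in stage $m$ with an $(m,n)$-machine equivalent to $\mathcal{SM}$. Her membership queries use only values in $\mathcal E_0\cup\dots\cup\mathcal E_m$, and she asks at most $\ell\sum_{j\le m}|\mathcal E_j|^m$ equivalence queries.*

*Proof.* The minimized form of $\mathcal{SM}_{\mathcal E_j}$ has at most $\ell|\mathcal E_j|^m$ states. This bounds the number of hypotheses in stage $j$, so every stage ends. By the minimality of $m$, the Learner cannot stop before stage $m$. It remains to show that in stage $m$, item 2 always finds a difference.

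If the Folder loses, this follows from Lemma 6. If she wins and $\mathcal H$ has a counterexample of length $d$, then Lemma 5 gives one of the same length over $\mathcal E_m$. Since $\mathcal H$ agrees with $\mathcal M$ over $\mathcal E_m$, this string separates $\mathcal M$ from $\mathcal{SM}$. □

The exhaustive comparison in item 2 can be expensive. It is unnecessary if $m$ is known and equivalence queries can be asked about the finite machine $\mathcal{SM}_{\mathcal E_m}$, which is the usual idealization of conformance testing. One run of Angluin's algorithm and one folding then suffice. For fixed $\mathcal D$, $m$ and $n$, the number of queries is then polynomial in $\ell$, $|I|$ and the length of the counterexamples.

The size bound of Lemma 4 is very large, and we do not claim that it is optimal. The next theorem shows that the linear bound for equality does not survive in general, and finds the correct exponential rate in a basic case.

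Recall that in the *random graph*, for all finite sets $B\subseteq A$, there are infinitely many vertices whose neighbors in $A$ are exactly $B$. Every finite graph embeds in it, and every isomorphism between finite induced subgraphs extends to an automorphism.

**Theorem 3.** *Let $\tau(m,n)$ be the least size of an $(m,n)$-test domain for the random graph, and put $K=m+n+2$. Then*
$$2^m\ \le\ \tau(m,n)\ \le\ K^2\,2^K .$$

*Proof. Lower bound.* For $L>m$, a *pattern* prescribes adjacency or non-adjacency for each pair of positions in $\{1,\dots,L\}$ at distance between $1$ and $m$. There are at least $2^{m(L-m)}$ patterns, and each is matched by some string of vertices.

A machine that stores its last $m$ inputs can signal at step $L$ whether a given pattern was matched. Comparing it with a machine that never signals shows that every pattern is matched over any test domain $\mathcal E$. A string matches only one pattern, so $|\mathcal E|^L\ge2^{m(L-m)}$. Now let $L\to\infty$.

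*Choice of $\mathcal E$.* We want a graph $\mathcal E$ on $N=K^22^K$ vertices such that, for all $B\subseteq A\subseteq\mathcal E$ with $|A|\le K-1$, some vertex of $\mathcal E\setminus A$ has neighbors exactly $B$ in $A$. It suffices to consider $|A|=K-1$. Since $\ln(2N)\le2K$, a uniformly random graph fails with probability at most
$$(2N)^{K-1}(1-2^{1-K})^{N-K+1}\le e^{2K(K-1)-2K^2+1}<1 .$$
Embed a successful graph in $\mathcal D$. Extending partial isomorphisms one vertex at a time gives the following property.

$(*)$ If $T\subseteq T'\subseteq\mathcal D$, $|T'|\le K$, and an automorphism $\pi$ maps $T$ into $\mathcal E$, then some automorphism agrees with $\pi$ on $T$ and maps $T'$ into $\mathcal E$.

*Supports.* Fix two $(m,n)$-machines that agree over $\mathcal E$. A *behavior of depth $h$* is the input-output function of a state of either machine, restricted to strings of length at most $h$. Automorphisms act on behaviors by $(\pi f)(u)=\pi f(\pi^{-1}u)$. A finite set *supports* $f$ if every automorphism that fixes it pointwise fixes $f$. The values of the variables form a support.

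We recall why least supports exist (cf. [8]). Let $A$ and $A'$ support $f$, and let $y\in A\setminus A'$. Let $G$ be the pointwise stabilizer of $A\setminus\{y\}$, and let $U$ be the $G$-orbit of $y$. For $\pi\in G$, the behavior $\pi f$ depends only on $\pi y$. Equality of these behaviors thus defines a $G$-invariant equivalence on $U$.

Some element of $G$ fixes $A'$ pointwise and moves $y$, so two distinct vertices of $U$ are equivalent. By invariance, all adjacent pairs or all non-adjacent pairs in $U$ are equivalent. Any two vertices of $U$ have both a common neighbor and a common non-neighbor in $U$. Hence all of $U$ is one class, and $A\setminus\{y\}$ supports $f$.

It follows that $f$ has a least support $A_f$. It satisfies $|A_f|\le m$ and $A_{\pi f}=\pi A_f$.

*Upper bound.* For behaviors of equal depth, write $f\approx f'$ if $\pi f$ and $\pi f'$ agree on strings over $\mathcal E$ whenever $\pi$ maps $A_f\cup A_{f'}$ into $\mathcal E$. Automorphisms preserve this relation. We prove by induction on the depth that
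$$f\approx f'\ \text{ and }\ |A_f\cup A_{f'}|\le K-1\quad\text{imply}\quad f=f' .$$
Depth $0$ is trivial. Let the depth be $h>0$.

First suppose that $|A_f\cup A_{f'}|\le m+1$. Let $a$ be any input symbol, and let $T$ consist of $A_f\cup A_{f'}$ and the values in $a$. Then $|T|\le K-1$. Mapping $T$ into $\mathcal E$ by $(*)$ shows that $f(a)=f'(a)$.

The behaviors $f_a$ and $f'_a$ of depth $h-1$ that follow $a$ are supported by $T$. Suppose that $\pi$ maps their least supports into $\mathcal E$. By $(*)$ we may assume that $\pi T\subseteq\mathcal E$, without changing $\pi f_a$ or $\pi f'_a$. Then $\pi f$ and $\pi f'$ agree over $\mathcal E$, and $\pi a$ is a symbol over $\mathcal E$. So $\pi f_a$ and $\pi f'_a$ agree over $\mathcal E$. Thus $f_a\approx f'_a$, and $f_a=f'_a$ by induction. Since $a$ was arbitrary, $f=f'$.

In the general case, suppose that some $y$ lies in $A_f\setminus A_{f'}$. Choose an automorphism $\sigma$ that moves $y$ and fixes the rest of $A_f\cup A_{f'}$. Then $\sigma f\approx\sigma f'=f'$. The least supports of $f$, $\sigma f$ and $f'$ together have at most $K$ elements. By $(*)$, a map of $A_f\cup A_{\sigma f}$ into $\mathcal E$ by an automorphism can be extended to all three, so comparison with $f'$ gives $f\approx\sigma f$.

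Since $|A_f\cup A_{\sigma f}|\le m+1$, the first case gives $f=\sigma f$. This is impossible, because their least supports differ. Hence $A_f\subseteq A_{f'}$, and the first case applies to $f$ and $f'$. This completes the induction.

The behaviors of the two initial states have empty support and agree over $\mathcal E$. They are therefore equal at every depth, and the machines are equivalent. □

## 7 Conclusions and Future Work

We have shown that, over an ω-categorical domain, machines with a bounded number of variables and parameters are always determined by their behavior on one finite set exactly when the domain lacks the strict order property. For effective domains, the two-phase method of Berg, Jonsson and Raffelt extends to this whole class. It needs neither symmetries of the finite set nor a way to rename values as they arrive.

The gap between the general bound of Lemma 4 and the bound for the random graph is wide. We do not know whether the size of a test domain can always be bounded polynomially in the number of orbits of $O(m+n)$-tuples. We also leave open which domains have finite test domains for probabilistic machines, or for machines with a stack. In those models a difference in behavior need not be witnessed by a single walk on tuples of bounded length.
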